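# When Influence Is Mutual: Non-Adaptive Social Ad Sequencing Beats 1/2 on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In social ad sequencing, users arrive online, each is shown a sequence of ads, and the ads they share spread by independent cascades. The greedy policy earns at least half the expected revenue of the best offline allocation. We ask whether 1/2 can be beaten when influence is mutual, that is, when every diffusion network is undirected. It can. We give a randomized polynomial-time policy that observes no feedback and is $(1/2+c_0)$-competitive against the non-adaptive offline optimum, for arrivals chosen by an oblivious adversary. The constant $c_0>0$ is extremely small, but it does not depend on the networks, on any of the probabilities, or on the number of slots. The proof uses the recently established Kozma–Nitzan inequality of percolation theory.

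## Introduction

A shared ad can reach many people besides the user who first saw it. Tang (2018) combined this effect with the cascade model of ad scanning and proved that a greedy policy is 1/2-competitive. His proof uses only submodularity. This appears to be a natural stopping point, since directed networks can express every coverage valuation. For online welfare maximization with coverage valuations, no polynomial-time algorithm beats 1/2 unless NP = RP (Kapralov, Post, and Vondrák 2013).

Many social ties, however, are symmetric. *Does mutual influence make online sequencing easier?*

If the live edges of an undirected network were known, its components would partition the users, and the problem would resemble online matching. But the platform never sees them, and an arbitrary random partition is as expressive as an arbitrary coverage function. Any improvement must therefore use both the symmetry and the independence of the edges.

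Our contributions are as follows.

- We give a non-adaptive policy that is $(1/2+c_0)$-competitive against the non-adaptive optimum on all undirected networks (Theorem 1). To our knowledge, 1/2 was the best known ratio, even for one slot. The result is qualitative: our unoptimized $c_0$ is roughly $10^{-8400}$.
- We show that overlap between audiences has two sources. Either the users involved are each unlikely to reach the common audience, or they are likely to be connected to one another. The first kind can be discounted at little cost against the optimum.
- We give an online rounding of ad sequences that gains from the second kind, by negatively correlating users who are connected in a private sample of the network.

## Related Work

Kempe and Mahdian (2008) optimize the sequence of a single user, and we use their algorithm as a subroutine. Udwani (2024) extends the greedy ratio 1/2 to a broad class of stochastic welfare problems. Better ratios are known for special valuations, including vertex-weighted matching (Aggarwal et al. 2011), edge-weighted matching with free disposal (Fahrbach et al. 2020), and matroid rank functions (Hathcock et al. 2024). None of these covers influence on a general undirected network. Our rounding adapts the online correlated selection of Fahrbach et al. Our load-dependent prices are in the spirit of Devanur and Jain (2012), and we obtain them from Stein's equation for the exponential distribution (see Ross 2011).

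The closest question was asked offline by Khanna and Lucier (2014), who studied how undirectedness improves on $1-1/e$ under a cardinality constraint. De Azevedo and Hennebelle (2026) brought the Kozma–Nitzan inequality into influence maximization to bound adaptivity gaps. We use it as they do, to bound the reach of a set of well-connected vertices.

## Ad Sequencing Model and Propagation Model

### Advertisements

There is a set $\mathcal A$ of ads and a set $U$ of $n$ users. Ad $i$ earns $r_i(w)\ge0$ if it influences user $w$. Tang's model, without its optional budgets, has $r_i(w)=r_i$.

### Ad Scanning Process

A user $u$ receives a sequence $\sigma$ of at most $T\le|\mathcal A|$ distinct ads and starts at the top. After viewing ad $i$, she shares it with probability $q_i(u)$ and, independently, continues with probability $c_i(u)$. Different users act independently. Let $v_i(u,\sigma)$ be the probability that she views $i$.

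### Propagation Model

Ad $i$ spreads from the users who share it by an independent cascade with symmetric edge probabilities. Equivalently, each edge of an undirected graph $G_i$ is open independently, and influence follows open paths (Kempe, Kleinberg, and Tardos 2003). Following Tang, we attach to each user $u$ a leaf $u'$ whose edge is open with probability $q_i(u)$. For a vertex $y$, let $C(y)$ be the set of users whose leaves are connected to $y$. Then $w$ is influenced exactly when some user of $C(w)$ views the ad.

We use three inequalities. They hold on every finite undirected graph with independent edges of arbitrary probabilities.

- **Harris** (1960). Increasing events are positively correlated.
- **BHK** (van den Berg, Häggström, and Kahn 2006, Theorem 1.2). Conditioned on $w\not\leftrightarrow b$, increasing events determined by the open cluster of $w$ are positively correlated.
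- **KN.** For vertices $w,b$ and a nonempty vertex set $B$,
$$\Pr(w\leftrightarrow b)\ge\Pr(w\leftrightarrow B)\min_{y\in B}\Pr(y\leftrightarrow b).$$
This is Conjecture 1 of Kozma and Nitzan (2024). It was first proved by AI systems in 2026. For written proofs, see Blanc-Renaudie (2026), Gouéré (2026), and Jiang, Lang, and Sun (2026).

## Problem Statement

The platform knows the model. An oblivious adversary chooses a sequence of distinct users, and each must receive her ads on arrival. The platform observes no scans, shares, or cascades. The benchmark $\mathrm{OPT}$ is the largest expected revenue of an allocation that fixes one sequence for each arriving user. This is Tang's non-adaptive problem **P.A**.

To see the scope of the problem, take $T=1$ and $q\equiv1$, give each ad one valuable user, and let $U$ contain many users of every type. Stars with sure edges give vertex-weighted matching. Paths ending at the valuable user give edge-weighted matching with free disposal. In particular, no deterministic policy beats 1/2, and no policy beats $1-1/e$ (Karp, Vazirani, and Vazirani 1990).

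The choice of benchmark matters. Against an adaptive optimum, non-adaptive policies cannot beat 1/2 even in matching with stochastic rewards, which is the case of stars with arbitrary $q$ (Udwani 2026, Proposition C.1).

## Non-Adaptive Ad Sequencing on Undirected Networks

### Algorithm Design

The policy builds a fractional allocation and rounds it online. It maintains *loads* $x_i(u)\in[0,1]$, initially zero, which represent viewing probabilities. When $i$ is fixed, we write $x_u=x_i(u)$ and $x(B)=\sum_{u\in B}x_u$.

A *scenario* consists of an ad $i$, a user $w$, and an edge configuration $\omega$ of $G_i$. Its measure $\mu$ is $r_i(w)\Pr(\omega)$. In a scenario, put
$$C=C(w),\qquad X=x(C),\qquad Z=e^{-X}.$$
The *fractional revenue* is $F=\int(1-Z)\,d\mu$. Showing each user an independent random sequence with viewing probabilities $x$ earns at least $F$, so $F\le\mathrm{OPT}$.

**Constants.** All of the following are absolute. The last two lines are needed for the rounding.
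$$\alpha=\tfrac1{100},\quad \delta=\tfrac{\alpha^6}2,\quad g=\tfrac{\alpha^2\delta^2}2,\quad \zeta=\tfrac{\alpha\delta^2}2,$$
$$L=1+\ln\tfrac3\zeta,\quad \theta=\tfrac g{4L^2},\quad \kappa=\tfrac{\zeta\theta}6,\quad \beta=\tfrac{\zeta ge^{-L}}{216L},\quad d=\tfrac{\kappa^2\beta^2ge^{-4L}}{128},$$
$$L'=1+\ln\tfrac6{\zeta d},\quad \eta=\tfrac{\zeta de^{-L'}}{27},\quad \xi=\tfrac{\zeta d\eta^3e^{-L'}}{75}.$$
Let $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$ and define
$$\psi_1(X)=\operatorname{clip}(X-L+1)+\tfrac2d\operatorname{clip}(X-L'+1)+\tfrac{2\kappa}\theta\min\{X,L'\},$$
$$\psi(X)=2\delta^{-2}\psi_1(X)-(1-e^{-X})^2.$$
Each term of $\psi_1$ has mean at most $\zeta/3$ under the density $e^{-X}$. Hence
$$\bar\psi:=\int_0^\infty\psi(y)e^{-y}dy\le\alpha-\tfrac13.\tag{1}$$
Since $\psi_1$ is Lipschitz and eventually constant, $|\psi'(X)|\le Ae^{-X}$ almost everywhere, for an absolute constant $A$. Put $\Phi(X)=\int_0^\infty\psi(X+y)e^{-y}dy-\bar\psi$. Differentiation and $\psi(0)=\Phi(0)=0$ give
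$$\Phi-\Phi'=\psi-\bar\psi,\quad |\Phi'|\le AZ,\quad|\Phi''|\le2AZ,\quad |\Phi|,|\psi|\le A(1-Z).\tag{2}$$
Finally, let
$$\varepsilon=\min\Big\{\tfrac1{4A+4},\ \tfrac{\alpha^3}8,\ \tfrac{\delta^2de^{-L'}\xi^2}{16}\Big\},\qquad \gamma=\tfrac{\varepsilon}{\delta^2d},\qquad K=\lceil\varepsilon^{-2}\rceil.$$

**Fractional allocation.** In a scenario, explore the cluster of $w$ as follows. Initially only $w$ is discovered. Using a fixed edge order, repeatedly reveal the first unrevealed edge with exactly one discovered endpoint. If it is open, discover the other endpoint. A *state* $\nu$ records the outcomes so far. Conditioned on $\nu$, the edges remain independent. Define
$$\Lambda_\nu=\mathbb E_\nu[1-Z],\qquad M_\nu(u)=\Pr\nolimits_\nu(u\in C).$$
The *flag* of $u$ in the scenario is
$$h(u)=\max_\nu\ \min\big\{\operatorname{clip}(\Lambda_\nu/\alpha^2-1),\ \operatorname{clip}(2-M_\nu(u)/\delta)\big\},$$
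where $\nu$ ranges over the states visited. Thus $u$ is flagged if, at some state, $w$ has a noticeable chance of being influenced while $u$ is very unlikely to reach $w$. Flags can only increase as loads grow. The *price* of a view is
$$\Delta_i(u)=\int_{\text{ad }i,\ u\in C}\pi(u)\,d\mu,\qquad \pi(u)=Z-\varepsilon\Phi'(X)-2\varepsilon Zh(u).$$
By (2), $Z/2\le\pi(u)\le3Z/2$.

> **Algorithm 1: Fractional Ad Sequencing**
>
> When $u$ arrives, repeat the following step $K$ times.
> 1. Compute all $\Delta_i(u)$ from the current loads.
> 2. Find $\sigma$ maximizing $\sum_iv_i(u,\sigma)\Delta_i(u)$ by the dynamic program of Kempe and Mahdian (2008).
> 3. Increase each $x_i(u)$ by $v_i(u,\sigma)/K$.

Prices will be estimated by sampling. Call a run *accurate* if the losses in line 2, measured at the exact prices and summed over all steps with weight $1/K$, total at most $\varepsilon^2\mathrm{OPT}$.

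**Rounding.** Pad the $K$ sequences of $u$ to length $T$ with a null ad of continuation probability zero. For a uniformly random one of them, let $R(u,k)$ be the probability that slot $k$ is viewed. Let $x_i(u,k)$ be the probability that it is viewed and holds $i$. Define $\rho_{u,k}(i)=x_i(u,k)/R(u,k)$, concentrated on the null ad if $R(u,k)=0$. Then
$$R(u,k+1)=R(u,k)\,\bar c(u,k),\qquad \bar c(u,k)=\sum_i\rho_{u,k}(i)c_i(u).\tag{3}$$
So filling the slots independently from the distributions $\rho_{u,k}$ preserves every $x_i(u,k)$, although it may repeat an ad.

> **Algorithm 2: Online Rounding**
>
> Choose one mode for the whole campaign.
>
> *Independent mode* (probability $1-\gamma$). Show each user one of her $K$ sequences, uniformly at random.
>
> *Paired mode* (probability $\gamma$). First sample a private configuration $\omega_i'$ of each $G_i$. When $u$ arrives, do the following for $k=1,\dots,T$.
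> 1. Draw a *primary* ad and a *backup* ad independently from $\rho_{u,k}$.
> 2. If $R(u,k)\ge\beta$, *mark* the slot with probability $\kappa\beta$. The *class* of a marked slot with non-null primary $i$ consists of $i$ and the cluster of $u'$ in $\omega_i'$.
> 3. If this is the second slot of its class and the first belongs to another user, *pair* them, and choose the primary exactly when the first slot chose its backup. Otherwise choose by a fresh fair coin.
>
> Delete null ads and later copies of repeated ads, and show the result.

Algorithm 1 never looks at the choices of Algorithm 2. We therefore fix a run of Algorithm 1. A subscript $t$ denotes the value at the start of step $t$, and quantities without it use the final loads. In a scenario, let $a_t\le1/K$ be the increase of $X$ in step $t$, let $u_t$ be the user being served, and put
$$H=\sum_ta_tZ_th_t(u_t).$$

### Analysis of the Fractional Allocation

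For a fixed ad, let $\tau(u,v)=\Pr(u'\leftrightarrow v')$. Define the *cohesion* of a set of users by
$$Q(B)=\sum_{u,v\in B}x_ux_v\tau(u,v).$$

**Lemma 1.** *Let $\nu$ be the initial state or a state that has just discovered a vertex. Let $\Lambda^-$ be the value of $\Lambda$ at the preceding state, or zero if there is none. For any set $B$ of users, $Y=1-e^{-x(C\cap B)}$ satisfies*
$$\operatorname{Var}_\nu Y\le Q(B),\qquad \mathbb E_\nu Y\le\Lambda^-+\sqrt{Q(B)}.$$

*Proof:* Let $D$ be the discovered set. We claim that
$$\Pr\nolimits_\nu(u,v\in C)\le M_\nu(u)M_\nu(v)+\tau(u,v).$$
This is clear if $u'\in D$. Otherwise reveal the cluster $D'$ of $u'$ in $G_i-D$, together with all edges touching $D'$. This determines whether $u\in C$. The edges of $G_i-D$ are unrevealed at $\nu$, so $\Pr_\nu(v'\in D')\le\tau(u,v)$. If $v'\notin D'$, then $v\in C$ requires an open path from $v'$ to $D$ avoiding $D'$, which has conditional probability at most $M_\nu(v)$. This proves the claim. Hence $\operatorname{Var}_\nu x(C\cap B)\le Q(B)$, and a 1-Lipschitz map does not increase variance.

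Next let $y$ be the vertex just discovered, through the edge $e$. Opening $e$ adds to the cluster of $w$ only vertices connected to $y$ outside $D\setminus\{y\}$. Had $e$ been closed, the conditional mean of $Y$ would have been at most $\Lambda^-$. Therefore
$$\mathbb E_\nu Y\le\Lambda^-+\sum_{u\in B}x_u\Pr(y\leftrightarrow u').$$
This also holds at the initial state, with $y=w$. By Harris, $\Pr(y\leftrightarrow u')\Pr(y\leftrightarrow v')\le\tau(u,v)$, so the square of the last sum is at most $Q(B)$. □

The next lemma separates the two sources of overlap.

**Lemma 2.** $\displaystyle\int(1-Z)^2d\mu\le12\alpha F+2\int H\,d\mu+2\delta^{-2}\mu\{Q(C)\ge g\}.$

*Proof:* Fix $i$ and $w$, and let $m=\mathbb E[1-Z]$. Stop at the first state $\nu$ with $\Lambda_\nu\ge\alpha$. Such a state occurs with probability at most $m/\alpha$. If none occurs, the terminal state gives $1-Z<\alpha$. Those configurations contribute at most $\alpha m$ to $\mathbb E(1-Z)^2$.

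Condition on $\nu$, let $B=\{u:M_\nu(u)>\delta\}$, and define $Y$ as in Lemma 1. Split the sum $1-Z=\sum_t(Z_t-Z_{t+1})$ into three parts.

- Steps that start with $\Lambda_{\nu,t}<2\alpha^2$ form an initial segment. Their total $\Gamma$ satisfies $\mathbb E_\nu\Gamma\le2\alpha^2+1/K\le3\alpha^2$.
- The remaining steps with $u_t\notin B$ have flag 1, and contribute at most $H$.
- The remaining steps with $u_t\in B$ contribute at most $Y$, since deleting all other load only increases their increments.

Thus $1-Z\le Y+H+\Gamma$. Both $1-Z$ and $Y$ lie in $[0,1]$, so $(1-Z)^2\le Y^2+2H+2\Gamma$.

Revealing a closed edge cannot increase $\Lambda$, so Lemma 1 applies with $\Lambda^-<\alpha$. If $Q(B)\le\alpha^2$, it gives $\mathbb E_\nu Y^2\le5\alpha^2$.

Suppose instead that $Q(B)>\alpha^2$. Harris gives $\mathbb E_\nu Q(C\cap B)\ge\delta^2Q(B)$, and always $Q(C\cap B)\le Q(B)$. So with conditional probability at least $\delta^2/2$, we have $Q(C)\ge\delta^2Q(B)/2\ge g$. In both cases,
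$$\mathbb E_\nu(1-Z)^2\le11\alpha^2+2\,\mathbb E_\nu H+2\delta^{-2}\Pr\nolimits_\nu(Q(C)\ge g).$$
Average over $\nu$, then sum over $i$ and $w$ with weights $r_i(w)$. □

We now show that any set of viewers, in particular the optimum's, is rarely flagged unless it overlaps with itself.

**Lemma 3.** *Fix $i$, $w$, and a set $O$ of users. With $N=|O\cap C|$,*
$$\mathbb E\Big[Z\sum_{u\in O\cap C}h(u)\Big]\le3\alpha\,\mathbb E[1-Z]+2\alpha^{-3}\,\mathbb E[Z(N-1)^+].$$

*Proof:* Stop at the first state $\nu$ with $\Lambda_\nu\ge\alpha^2$. It occurs with probability at most $\mathbb E[1-Z]/\alpha^2$, and otherwise all flags vanish. Put
$$z_u=\mathbb E_\nu[Z\mathbf 1_{u\in C}],\qquad s=\mathbb E_\nu[Z(N-1)^+].$$
A positive flag requires a state, at or after $\nu$, with $M(u)<\alpha^6$. Stopping at the first such state shows that
$$\mathbb E_\nu[Z\mathbf 1_{u\in C}h(u)]\le\min\{\alpha^6,z_u\}.$$
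Since $\sum_{u\in O}z_u\le1+s$, the users with $z_u\ge\alpha^3$ contribute at most $\alpha^3(1+s)$.

Let $\lambda$ be the sum of $z_u$ over the other users of $O$. Split them into sets $O_1,O_2$, each with sum at least $(\lambda-\alpha^3)/2$. Let $I_j$ indicate that $C$ meets $O_j$. Then $\mathbb E_\nu[ZI_j]\ge(\lambda-\alpha^3)/2-s$.

Add a vertex $b$, joined to each leaf $u'$ with probability $1-e^{-x_u}$. Given $\omega$, the event $w\not\leftrightarrow b$ has probability $Z$, and on it the cluster of $w$ is unchanged. BHK therefore yields
$$s\ge\mathbb E_\nu[ZI_1I_2]\ge\frac{\mathbb E_\nu[ZI_1]\,\mathbb E_\nu[ZI_2]}{\mathbb E_\nu Z}\ge\mathbb E_\nu[ZI_1]\,\mathbb E_\nu[ZI_2].$$
It follows that $\lambda\le\alpha^3+2s+2\sqrt s\le2\alpha^3+(2+\alpha^{-3})s$. The total contribution at $\nu$ is at most $3\alpha^3+2\alpha^{-3}s$. Average over $\nu$. □

**Lemma 4.** *In an accurate run,*
$$2F-\mathrm{OPT}\ge\varepsilon\Big(\int(\psi(X)+2H)\,d\mu-(\bar\psi+7\alpha)\mathrm{OPT}\Big).$$

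*Proof:* The total price of the chosen sequences, each weighted by $1/K$, is
$$\Pi=\int\sum_ta_t\pi_t(u_t)\,d\mu.$$
We have $\sum_ta_tZ_t\le(1+1/K)(1-Z)$. By (2), also $|\sum_ta_t\Phi'(X_t)-\Phi(X)|\le2A(1-Z)/K$. Hence
$$\Pi\le(1+2/K)F-\varepsilon\int(\Phi(X)+2H)\,d\mu.\tag{4}$$

Let $O_i$ be the random set of users who view $i$ under an optimal allocation. For each arriving user, choose one of her $K$ steps uniformly at random. Condition on these sets and steps. In a scenario, number the users of $O_i\cap C$ as $1,\dots,N$, and let $X_j,Z_j,h_j,\pi_j$ be the values at the step chosen for user $j$. We claim that
$$1-Z+\varepsilon\Phi(X)-\mathbf 1_{N\ge1}+\sum_j\pi_j\ \ge\ \varepsilon\big(\psi(X)-\bar\psi\mathbf 1_{N\ge1}\big)-2\varepsilon Z\!\!\sum_{u\in O_i\cap C}\!\!h(u)+\tfrac12Z(N-1)^+.\tag{5}$$

For $N=0$ this follows from (2) and $2\varepsilon A\le1$. For $N\ge1$, put $S=(Z_1-Z)+\sum_{j\ge2}Z_j\ge(N-1)Z$. The left side of (5) equals
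$$S+\varepsilon\Phi(X)-\varepsilon\sum_j\Phi'(X_j)-2\varepsilon\sum_jZ_jh_j.$$
By (2), $\Phi'(X_1)\le\Phi'(X)+2A(Z_1-Z)$, and $\Phi'(X_j)\le AZ_j$ for $j\ge2$. So $\sum_j\Phi'(X_j)\le\Phi'(X)+2AS$. Since flags only increase, $\sum_jZ_jh_j\le Z\sum_{u\in O_i\cap C}h(u)+S$. Now $\Phi-\Phi'=\psi-\bar\psi$ and $\varepsilon(2A+2)\le1/2$ give (5).

Integrate (5), and average over the sets and steps. The indicator $\mathbf 1_{N\ge1}$ integrates to $\mathrm{OPT}$. The sum $\sum_j\pi_j$ integrates to the average price of the optimal sequences, which is at most $\Pi+\varepsilon^2\mathrm{OPT}$ by accuracy. By Lemma 3 and $\varepsilon\le\alpha^3/8$, the last two terms integrate to at least $-6\alpha\varepsilon F$. Substitute (4), and use $F\le\mathrm{OPT}$ and $2/K+\varepsilon^2\le\alpha\varepsilon$. □

### Analysis of the Rounding

For $b>0$, let $X_{<b}$ be the part of $X$ that comes from slots with $R(u,k)<b$.

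**Lemma 5.** *In an accurate run, $\int ZX_{<b}\,d\mu\le9b\,\mathrm{OPT}$.*

*Proof:* Let $m_i(u)=\int_{\text{ad }i,\,u\in C}Z\,d\mu$, evaluated when $u$ arrives, and let $W_u=\max_\sigma\sum_iv_i(u,\sigma)m_i(u)$. While $u$ is served, $X$ grows by at most 1, so her prices are at least $m_i(u)/(2e)$. Therefore
$$\sum_uW_u\le2e(\Pi+\varepsilon^2\mathrm{OPT})\le9\,\mathrm{OPT},$$
where we used $\Pi\le\frac32(1+1/K)F$.

Let $k$ be the first slot of $u$ with $R(u,k)<b$, if there is one. A suffix of a feasible sequence is feasible, so
$$\sum_{j\ge k}\sum_ix_i(u,j)m_i(u)\le R(u,k)W_u\le bW_u.$$
Sum over $u$, and note that $Z$ only decreases. □

Pairing can fail if the private cluster of a user carries too much load, because other slots then take the first two places in its class. Call $u$ *crowded* for ad $i$ if
$$\mathbb E\big[1-e^{-2\kappa x(C(u'))}\big]>\theta.$$
Call a scenario *favorable* if $Q(C)\ge g$, $X\le L$, $X_{<\beta}\le g/(8L)$, and $C$ contains no crowded user.

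**Lemma 6.** *Fix a scenario with $x_u\le\xi$ for all $u\in C$. In paired mode, the probability that no user of $C$ views $i$ is at most*
$$Z+X_{<\eta}+25\xi\eta^{-3}X-d\,\mathbf 1_{\text{favorable}}.$$

*Proof:* Give each slot an independent uniform *scan variable* in $[0,1]$. The user continues when it is at most the continuation probability of the chosen ad. In this coupling, the final deletions cannot prevent an ad from being viewed, so we ignore them.

Call a slot a *head* slot if $R(u,k)\ge\eta$. Marked slots are head slots, since $\eta\le\beta$. Let $I$ indicate that no user of $C$ views $i$ in a head slot. Write $\mathbb E_1$ for paired mode, and $\mathbb E_0,\Pr_0$ for the same process with all coins independent. It suffices to bound $\mathbb E_1I$.

*Independent coins.* For $u\in C$, let $y_u=\sum_{k\text{ head}}\rho_{u,k}(i)\le x_u/\eta\le\xi/\eta$. By inclusion–exclusion, $u$ views $i$ in a head slot with probability at least $\sum_{k\text{ head}}x_i(u,k)-y_u^2/2$. Thus
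$$\mathbb E_0I\le\min\Big\{1,\ \exp\Big(-X+X_{<\eta}+\sum_{u\in C}y_u^2/2\Big)\Big\}\le Z+X_{<\eta}+\xi\eta^{-2}X.\tag{6}$$

*Interference from other ads.* The *data* are all random choices except the coins. A head slot of a user in $C$ is *sensitive* if either of the following holds:

- its backup is $i$;
- its primary and backup lead to different continuation decisions, and $i$ is drawn in a later head slot of the same user.

The data are *bad* if some user of $C$ draws $i$ twice in head slots, or if two sensitive slots are paired. The first event has probability at most $2\sum_{u\in C}y_u^2\le2\xi\eta^{-2}X$.

The two continuation decisions at slot $j$ differ with probability at most $2(1-\bar c(u,j))$. For a head slot $k$, (3) gives $\sum_{j<k}(1-\bar c(u,j))\le\ln(1/\eta)$. The expected number of sensitive slots is therefore at most
$$\sum_{u\in C}y_u\big(1+4\ln(1/\eta)\big)\le5\eta^{-2}X.$$
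Consider the event that a given slot of an earlier user is sensitive and is paired with slot $k$ of $u\in C$. It is independent of the backup at $(u,k)$ and of the later draws of $u$. Conditioned on it, $(u,k)$ is sensitive with probability at most $2y_u\le2\xi/\eta$. Each slot has at most one partner, so
$$\Pr(\text{bad})\le2\xi\eta^{-2}X+10\xi\eta^{-3}X\le12\xi\eta^{-3}X.\tag{7}$$

Condition on data that are not bad. Then $I$ depends only on the coins of sensitive slots and of head slots of users in $C$ with primary $i$. Paired slots have the same primary. Hence any pair among these slots consists of the unique head slots in which two users drew $i$, both as primary.

Let $s_u$ be the conditional probability that $u$ views $i$ in a head slot. It is the same in both processes. With independent coins, the conditional mean of $I$ is $\prod_{u\in C}(1-s_u)$. In paired mode, the views of two paired users are mutually exclusive. Their factor $(1-s_u)(1-s_v)$ is replaced by $1-s_u-s_v$, which is smaller by $s_us_v$.

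*Gain from a pair.* For distinct $u,v\in C$, let $E_{uv}$ be the event that:

1. each of $u,v$ views a marked slot whose primary is $i$ and was chosen;
2. $u'\leftrightarrow v'$ in $\omega_i'$;
3. no other user of $C$ views $i$;
4. no other user who is in $C$, or whose leaf is connected to $u'$ in $\omega_i'$, has a marked slot with primary $i$.

For given data, at most one unordered pair $\{u,v\}$ can satisfy these conditions. If one can and the data are not bad, its two slots are paired, and they form the only pair whose two coins can affect $I$. The conditional mean of $I$ then falls by $s_us_v\prod_{z\in C\setminus\{u,v\}}(1-s_z)$, which is at least $\Pr_0(E_{uv}\mid\text{data})$. Consequently
$$\mathbb E_1I\le\mathbb E_0I-\sum_{\{u,v\}}\Pr\nolimits_0(E_{uv})+2\Pr(\text{bad}).\tag{8}$$

Suppose the scenario is favorable. Under $\Pr_0$, the users are independent of each other and of $\omega_i'$. Let $\hat x_u=\sum_{k:R(u,k)\ge\beta}x_i(u,k)$. By inclusion–exclusion, $u$ satisfies condition 1 with probability at least
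$$\kappa\beta\hat x_u/2-\kappa^2\hat x_u^2/8\ge\kappa\beta\hat x_u/4.$$
Any user $z$ has a marked slot with primary $i$ with probability at most $\kappa x_z$. So another user of $C$ satisfies conditions 3 and 4 with probability at least $1-2x_z\ge e^{-4x_z}$. A user outside $C$ satisfies condition 4 with probability at least $e^{-2\kappa x_z}$. Averaging over $\omega_i'$ gives
$$\Pr\nolimits_0(E_{uv})\ge\tfrac{\kappa^2\beta^2}{16}\hat x_u\hat x_ve^{-4X}\,\mathbb E\big[\mathbf 1_{u'\leftrightarrow v'}\,e^{-2\kappa x(C(u'))}\big].$$
Since $u$ is not crowded, the last expectation is at least $\tau(u,v)-\theta$. Hence
$$\sum_{\{u,v\}}\Pr\nolimits_0(E_{uv})\ge\tfrac{\kappa^2\beta^2}{32}e^{-4L}\big(Q(C)-2XX_{<\beta}-\xi X-\theta X^2\big)\ge d,$$
because each subtracted term is at most $g/4$. Combine this with (6)–(8). □

**Lemma 7.** *For an accurate run, the expected revenue $\mathrm{ALG}$ of Algorithm 2 satisfies*
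$$\mathrm{ALG}\ge F+\varepsilon\delta^{-2}\Big(\mu\{Q(C)\ge g\}-\int\psi_1(X)\,d\mu-\zeta\,\mathrm{OPT}\Big).$$

*Proof:* In a scenario, let $J$ be $Z$ minus the probability that no user of $C$ views $i$. Then $\mathrm{ALG}-F=\int J\,d\mu$. In independent mode that probability is $\prod_{u\in C}(1-x_u)\le Z$, so always $J\ge-\gamma$. We claim that
$$\begin{aligned}\frac J{\gamma d}\ge{}&\mathbf 1_{Q(C)\ge g}-\mathbf 1_{X>L}-\tfrac1d\mathbf 1_{X>L'}-\mathbf 1_{C\text{ has a crowded user}}\\&-\tfrac{8Le^L}gZX_{<\beta}-\tfrac{e^{L'}}dZX_{<\eta}-\tfrac{25\xi e^{L'}}{d\eta^3}ZX.\end{aligned}\tag{9}$$
There are three cases.

- If $X>L'$, then (9) follows from $J\ge-\gamma$.
- Suppose $X\le L'$ and $x_u>\xi$ for some $u\in C$. Since $1-x\le e^{-x-x^2/2}$, independent mode gains at least $e^{-L'}\xi^2/4\ge4\gamma$ over $Z$. Thus $J\ge4\gamma(1-\gamma)-\gamma\ge\gamma d$.
- Otherwise apply Lemma 6. Here $e^{L'}Z\ge1$, and if $X\le L$ then $\mathbf 1_{X_{<\beta}>g/(8L)}\le8Le^LZX_{<\beta}/g$.

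By Lemma 5 and $ZX\le1-Z$, each of the three terms subtracted on the second line of (9) integrates to at most $\zeta\,\mathrm{OPT}/3$.

It remains to control crowded users. Add to $G_i$ a vertex $b$, joined to each leaf $u'$ with probability $1-e^{-2\kappa x_u}$. Every vertex $y$ then has $\Pr(y\leftrightarrow b)=\mathbb E[1-e^{-2\kappa x(C(y))}]$. This exceeds $\theta$ for the leaves of crowded users. Adding $b$ can only help $w$ reach those leaves, so KN gives
$$\Pr(C\text{ has a crowded user})\le\frac{\mathbb E[1-e^{-2\kappa X}]}\theta\le\frac{\mathbb E[2\kappa\min\{X,L'\}+\mathbf 1_{X>L'}]}\theta.$$
Since $d\le\theta$, the terms subtracted on the first line of (9) integrate to at most $\int\psi_1(X)\,d\mu$ in total. Finally, $\gamma d=\varepsilon\delta^{-2}$. □

### Competitive Ratio

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. If every diffusion network is undirected, Algorithms 1 and 2 earn expected revenue at least $(1/2+c_0)\mathrm{OPT}$ on every fixed arrival sequence, where $\mathrm{OPT}$ is the non-adaptive offline optimum. When $r_i(w)=r_i$, the policy can be implemented in randomized polynomial time with the same guarantee.*

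*Proof:* Consider an accurate run. Add Lemma 4 to twice Lemma 7. The terms in $\psi_1$ cancel, and $2\zeta\delta^{-2}=\alpha$, so
$$\frac{2\,\mathrm{ALG}-\mathrm{OPT}}\varepsilon\ge2\int H\,d\mu+2\delta^{-2}\mu\{Q(C)\ge g\}-\int(1-Z)^2d\mu-(\bar\psi+8\alpha)\mathrm{OPT}.$$
By Lemma 2 and (1), the right side is at least $(\frac13-21\alpha)\mathrm{OPT}\ge0.12\,\mathrm{OPT}$. Thus $\mathrm{ALG}\ge(1/2+0.06\varepsilon)\mathrm{OPT}$. With exact prices, every run is accurate.

Now suppose $r_i(w)=r_i$. The event $u\in C$ requires the leaf edge of $u$ to be open. Conditioning on this writes $\Delta_i(u)$ as $r_iq_i(u)$ times a sum of $n$ expectations of variables in $[0,3/2]$. To sample one, draw a configuration and run the exploration. At each of its polynomially many states, $\Lambda_\nu$ and $M_\nu(u)$ are means of $[0,1]$-valued variables under a known product measure. They can be estimated by further sampling, and $h(u)$ is Lipschitz in them with an absolute constant.

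By Hoeffding's inequality, polynomially many samples give nonnegative estimates of all prices within $\varepsilon^2r_iq_i(u)/(2n|\mathcal A|)$, except with total probability $\varepsilon/100$. For every arriving $u$ and every $i$, we have $\mathrm{OPT}\ge r_iq_i(u)$. So each step loses at most $\varepsilon^2\mathrm{OPT}/n$, and the run is accurate. The competitive ratio is at least
$$(1-\varepsilon/100)(1/2+0.06\varepsilon)\ge1/2+\varepsilon/20.$$
Take $c_0=\varepsilon/20$. □

## Conclusion

On undirected networks, the ratio 1/2 for non-adaptive social ad sequencing can be improved by an absolute constant, whatever the topology, the probabilities, and the number of slots. The policy is a proof of possibility rather than a practical method. The optimal ratio lies between $1/2+c_0$ and $1-1/e$, and we leave its value open. Our analysis does not cover advertiser budgets or the comparison of adaptive policies with an adaptive optimum.
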